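# Weighted Quantile Summary over Shuffled Data for GBDT

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of gradient boosting decision trees (GBDT) builds a weighted quantile summary for each feature. With $k$ nodes and rank error $\varepsilon$, the best known protocols communicate $O(\sqrt{k}/\varepsilon)$ items, and the factor $\sqrt k$ is necessary under an adversarial partition. However, training data is often partitioned at random. In this paper, we show that random partitioning removes this factor once each node holds about $\log^2k/\varepsilon$ items. We give a one-round protocol with cost $O(1/\varepsilon+k\log^2k/(\varepsilon^2 n))$ on any dataset of $n$ items, where $n$ is replaced by the effective sample size if the items are weighted. For unit weights we determine the optimal cost of comparison-based protocols up to a constant factor, allowing any number of rounds. In particular, the squared logarithm is necessary.

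## 1 Introduction

GBDT [1] systems such as XGBoost [2] propose candidate split points from a weighted quantile summary of each feature. When the data is stored on $k$ nodes, Huang and Yi [3] compute an $\varepsilon$-approximate summary with $O(\sqrt k/\varepsilon)$ communication. Each node rounds its local ranks with a *bucketizer*, and the $k$ rounding errors add up like a random walk. A single node holding all the data would send only $O(1/\varepsilon)$ items.

Their protocol works for every partition of the data, while training rows are often shuffled or hashed to the nodes. Is the factor $\sqrt k$ still needed in this case? An obvious way to use a random partition is to ignore most of the nodes. With $n$ items of unit weight, one node suffices if $n/k=\Omega(1/\varepsilon^2)$. But this saves only a constant factor when $\varepsilon\le n^{-1/2}$, where even half of the nodes form too small a sample.

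In this paper, we show that $n/k=\Omega(\log^2k/\varepsilon)$ already brings the total cost down to $O(1/\varepsilon)$. The values and weights are arbitrary, and only the partition is random. For constant failure probability, our results are the following.

- A one-round protocol with expected cost
$$O\left(\frac1\varepsilon+\frac{k\log^2k}{\varepsilon^2 n_{\rm eff}}\right),\qquad n_{\rm eff}=\frac{(\sum_i|w_i|)^2}{\sum_i w_i^2}.$$
It treats the nodes unequally: node $j$ samples by squared weight, at a rate proportional to $1/j$. The weights may be negative, so the protocol also estimates gradient sums and variance gains.

- A tight bound for unit weights. Let $N=\min(n,\varepsilon^2n^2)$ be at least a large constant times $k\log^2n$. Then the optimal cost of a comparison-based protocol is
$$\Theta\left(\frac1\varepsilon+\frac{k\log^2(N/k)}{\varepsilon^2n}\right),$$
and one round attains it.

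For example, at the statistical accuracy $\varepsilon=n^{-1/2}$, the cost falls from $O(\sqrt{kn})$ to $\Theta(\sqrt n+k\log^2(n/k))$.

## 2 Related Work

For unweighted data, Huang *et al.* [4] obtained the $O(\sqrt k/\varepsilon)$ bound by sending sampled items together with their local ranks. We use the same kind of message, with different sampling rates and a different estimator. Woodruff and Zhang [5] proved that computing all quantiles requires $\Omega(\min(\sqrt k/\varepsilon,1/\varepsilon^2))$ bits under a worst-case partition; see also [6].

Chakrabarti *et al.* [7] studied communication lower bounds that survive a random partition. For distributed mean estimation, similarity between the nodes has been exploited through side information [8] and correlated rounding [9]. Yuan *et al.* [10] determined, up to logarithmic factors, the rates for estimating a smooth function from distributed i.i.d. samples. Our target is the rank function of the dataset itself, with no smoothness assumption, and the error may be far below the sampling error.

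Our estimator is written in terms of the classical Helmert contrasts. Its allocation of samples across scales is in the spirit of multilevel Monte Carlo [11], where a squared logarithm also arises. Our lower bound uses Le Cam's two-point method [12], with the logarithmic cutoff familiar from potential theory.

## 3 Weighted Quantile Summary

Let $\mathcal D=\{(v_1,w_1),\ldots,(v_n,w_n)\}$, where $v_1<\cdots<v_n$ and each $w_i$ is a nonzero real. Ties are broken by identifiers fixed before partitioning. Item $i$ is stored on node $a_i$, where $a_1,\ldots,a_n$ are independent and uniform in $\{1,\ldots,k\}$. Define the global and local ranks by
$$r(v)=\sum_{i:\,v_i<v}w_i,\qquad r_j(v)=\sum_{i:\,v_i<v,\ a_i=j}w_i .$$

Let $W=\sum_i|w_i|$. After the communication ends, the coordinator receives a query $v$ and returns $\tilde r(v)$. For every fixed $\mathcal D$ and $v$, we require
$$\mathsf P(|\tilde r(v)-r(v)|>\varepsilon W)\le\delta,$$
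where the probability is over the partition and the protocol. The cost is the expected number of items sent, each taking $O(1)$ words in our protocol. As in [3], all nodes know $W$, and the $O(k)$ words needed to synchronize it are not counted. In asymptotic bounds we assume $k\ge2$ and $\delta\le 1/2$.

### 3.1 Harmonic Sampling

We first give the intuition for unit weights. The first $j$ nodes hold a $j/k$ fraction of the data. They therefore estimate the size of a range of $\ell$ items with error about $\sqrt{\ell k/j}$, which is at most $t$ when $\ell\le jt^2/k$. So node $j$ should need to report its local rank only once per $jt^2/k$ global items, and the earlier nodes can fill in between its reports. Summing these rates gives one factor of $\log k$. Adding the errors of $\log k$ scales gives the other.

The protocol has parameters $t>0$, $L\ge 1$ and an integer $m\ge1$. Put $\mu_i=Lk^2w_i^2/t^2$. The parameters are *admissible* if $L\ge1+\ln(k/m)$, and either $m=1$ or $\mu_i\ge m$ for all $i$. The choice $m=1$, $L=1+\ln k$ is always admissible, and other choices are needed only in Section 4.

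Call item $i$ *light* if $\mu_i<1$, and *heavy* otherwise. We treat the two classes as separate datasets and add their estimates.

**The protocol**. Node $j$ samples each of its items $i$ independently with probability $p_{ij}$, where
$$p_{i1}=\min\{1,\max(\mu_i,\,k|w_i|/t)\},\qquad p_{ij}=\min\{1,\mu_i/j\}\quad(j\ge2).$$
For each sampled item, it sends $v_i$, $w_i$, and the local rank $r_j(v_i)$ computed within the item's class.

Note that $p_{i1}\ge p_{i2}\ge\cdots\ge p_{ik}$. A heavy item has $p_{i1}=1$, and a light item has $p_{i1}=\max(\mu_i,k|w_i|/t)<1$.

**Lemma 1.** *With admissible parameters, the expected number of items sent is at most*
$$\frac Wt+\sum_{i=1}^n\min\left(1,\frac{kL^2w_i^2}{t^2}\right).$$
*The second term alone bounds the number sent by nodes $2,\ldots,k$.*

*Proof.* We have $p_{i1}\le k|w_i|/t+\min(1,\mu_i)$. In the sum $\sum_{j=1}^k\min(1,\mu_i/j)$, the terms with $j\le m$ contribute at most $\mu_i$, and the others contribute at most $(L-1)\mu_i$. The sum is also at most $k$. Hence item $i$ is sent with probability at most $|w_i|/t+\min(1,L\mu_i/k)$, and the first term comes only from node 1. ∎

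### 3.2 Rank Estimation

Fix one class, and let $r$ and $r_j$ count only its items. Let $s_i$ indicate that item $i$ is sent. The coordinator knows the function
$$\hat r_1(x)=\sum_{i:\,v_i<x,\ a_i=1}s_iw_i/p_{i1}.$$
Define the contrasts
$$D_1=r_1-\hat r_1,\qquad D_j=r_j-\frac{r_1+\cdots+r_{j-1}}{j-1}\quad(j\ge2).$$
Then $D_j(x)=\sum_{i:\,v_i<x}d_{ij}$, where
$$d_{i1}=w_iI[a_i=1]\left(1-\frac{s_i}{p_{i1}}\right),\qquad d_{ij}=w_i\left(I[a_i=j]-\frac{I[a_i<j]}{j-1}\right)\quad (j\ge 2).$$
By induction on $j$, we have $(r_1+\cdots+r_j)/j=\hat r_1+\sum_{h\le j}D_h/h$. Therefore
$$\frac rk=\hat r_1+\sum_{j=1}^k\frac{D_j}j,\qquad D_j=r_j-\hat r_1-\sum_{h<j}\frac{D_h}h.\tag{1}$$

For $z\in\mathbb R^k$, define $T_jz$ by
$$(T_jz)_h=\begin{cases}z_h-z_j/h&h<j\\0&h=j\\z_h&h>j.\end{cases}$$
The second identity in (1) gives
$$\sum_hz_hD_h(x)=z_j\big(r_j(x)-\hat r_1(x)\big)+\sum_h(T_jz)_hD_h(x).\tag{2}$$
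Thus a local rank reported by node $j$ lets the coordinator eliminate $D_j$, at the price of changing the coefficients of the earlier contrasts. We measure progress by two potentials,
$$\Phi_1(z)=z_1^2+3\sum_{j\ge2}z_j^2,\qquad\Phi_2(z)=\frac1L\sum_{j>m}jz_j^2 .$$
Let $\Phi=\Phi_1+\Phi_2$ for the light class, and $\Phi=\Phi_2$ for the heavy class.

**The estimator**. Given $v$, initialize $A=\hat r_1(v)$ and $z=(1,1/2,\ldots,1/k)$. Scan the received items with $v_i<v$ in decreasing order. For item $i$ from node $j=a_i$, perform two steps.

**(a)** Add $\sum_{h:\,p_{ih}=1}z_hd_{ih}$ to $A$.

**(b)** If $\Phi(T_jz)\le\Phi(z)$, add $z_j(r_j(v_i)-\hat r_1(v_i))$ to $A$ and then replace $z$ by $T_jz$.

At the end, return $kA$.

For the analysis, let the scan also visit the unsent items, doing nothing at them. Let $z^{(i)}$ be the vector $z$ just before item $i$ is visited, and define
$$X_i=\frac kt\sum_{h:\,p_{ih}<1}z^{(i)}_hd_{ih}.$$

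**Lemma 2.** *At the end of the scan, $r(v)-kA=t\sum_{i:\,v_i<v}X_i$.*

*Proof.* Consider $A+\sum_hz_hD_h(x)$, where $x$ is the current position of the scan. Initially $x=v$, and this quantity equals $r(v)/k$ by (1). Moving $x$ down to $v_i$ subtracts $\sum_hz_hd_{ih}$.

If item $i$ was sent, step (a) restores the terms with $p_{ih}=1$. If it was not sent, then $p_{i,a_i}<1$. Every $h$ with $p_{ih}=1$ is then smaller than $a_i$, so these terms are zero. By (2), step (b) leaves the quantity unchanged. Hence each item decreases it by $tX_i/k$. At the end, $D_h(x)=0$ for all $h$. ∎

A single update $T_j$ may increase the potential. The next lemma shows that, under our sampling rates, the cross terms telescope and the potential decreases on average.

**Lemma 3.** *Fix an item $i$, and write $p_j=p_{ij}$ and $\mu=\mu_i$. For every $z$,*
$$\sum_jp_j\big(\Phi_2(z)-\Phi_2(T_jz)\big)\ge\frac1{2L}\sum_{j>m}jp_jz_j^2.$$
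*If the item is light, then also*
$$\sum_jp_j\big(\Phi_1(z)-\Phi_1(T_jz)\big)\ge\frac23p_1z_1^2.$$

*Proof.* For $j\le m$, $T_j$ does not change $\Phi_2$. For $j\ge m$, let $Z_j=\sum_{m<h\le j}z_h$. Then for $j>m$,
$$\begin{aligned}L\big(\Phi_2(z)-\Phi_2(T_jz)\big)&=jz_j^2+2z_jZ_{j-1}-z_j^2\sum_{m<h<j}\frac1h\\&=\Big(j-1-\sum_{m<h<j}\frac1h\Big)z_j^2+Z_j^2-Z_{j-1}^2\\&\ge\frac j2z_j^2+Z_j^2-Z_{j-1}^2,\end{aligned}$$
since the sum of reciprocals is at most $(j-2)/2$. With $p_{k+1}=0$, summation by parts gives
$$\sum_{j>m}p_j(Z_j^2-Z_{j-1}^2)=\sum_{j>m}(p_j-p_{j+1})Z_j^2\ge0.$$
This proves the first inequality.

For the second, $T_1$ decreases $\Phi_1$ by $z_1^2$. Let $Y_j=\sum_{2\le h\le j}z_h/h$. For $j\ge2$, expanding the squares gives
$$\frac{\Phi_1(z)-\Phi_1(T_jz)}j=\frac{2z_1z_j}j+3(Y_j^2-Y_{j-1}^2)+\frac{z_j^2}j\Big(2-\frac3j-3\sum_{2\le h<j}\frac1{h^2}\Big).$$
The last bracket is positive, because $1/j\le\sum_{h=j}^\infty h^{-2}$ and $3(\pi^2/6-1)<2$. A light item has $p_j=\mu/j$ for all $j\ge2$, and $p_1\ge\mu$. So the left side of the second inequality is at least
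$$p_1z_1^2+\mu(2z_1Y_k+3Y_k^2)\ge p_1z_1^2-\frac\mu3z_1^2\ge\frac23p_1z_1^2.\qquad∎$$

We now return to the whole dataset, and let $\tilde r(v)$ be the sum of the estimates for the two classes.

**Theorem 1.** *With admissible parameters, $\tilde r(v)$ is an unbiased estimator of $r(v)$ with variance at most $20t^2$. For every $x>0$,*
$$\mathsf P(|\tilde r(v)-r(v)|>xt)\le3e^{-x/16}.$$
*In particular, $\varepsilon$-approximate queries can be answered with probability $1-\delta$ after one round, with expected communication cost*
$$O\left(\frac{\log(1/\delta)}\varepsilon+\frac{k\log^2k\,\log^2(1/\delta)}{\varepsilon^2n_{\rm eff}}\right).$$

*Proof.* Initially $\Phi_1<3$ and $\Phi_2\le1$, and step (b) never increases $\Phi$. Hence $\Phi\le4$ throughout the light scan, and $\Phi\le1$ throughout the heavy scan. Let $\Delta_i$ be the decrease of $\Phi$ at item $i$. Then $0\le\Delta_i\le4$, and $\sum_i\Delta_i\le5$ over both scans.

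Run one scan after the other. Condition on the pairs $(a_{i'},s_{i'})$ of all items visited before $i$, and write $\mathsf E_i$ for the conditional expectation. This fixes $z=z^{(i)}$, because the updates of $z$ do not use the reported ranks. It does not affect the distribution of $(a_i,s_i)$. Skipping an update only helps the potential, so Lemma 3 gives
$$\mathsf E_i[\Delta_i]\ge\frac1k\Big(\frac23p_{i1}z_1^2\,I[i\text{ light}]+\frac1{2L}\sum_{j>m}jp_{ij}z_j^2\Big).\tag{3}$$

Each $d_{ij}$ has mean zero. For $h<j$, the variable $d_{ih}$ vanishes outside the event $\{a_i\le h\}$, and $d_{ij}$ is constant on this event. Thus $d_{i1},\ldots,d_{ik}$ are uncorrelated. Moreover,
$$\mathsf E[d_{i1}^2]\le\frac{w_i^2}{kp_{i1}},\qquad\mathsf E[d_{ij}^2]=\frac{w_i^2}k\cdot\frac j{j-1}\le\frac{2w_i^2}k\quad(j\ge2).$$

Write $X_i=X_i'+X_i''$, where $X_i'$ is the term with $h=1$. This term is absent for a heavy item. For a light item, $k|w_i|/t\le p_{i1}$ and $|d_{i1}|\le|w_i|/p_{i1}$, so
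$$|X_i'|\le|z_1|,\qquad\mathsf E_i[X_i'^2]\le p_{i1}z_1^2/k.$$
Every index $j$ occurring in $X_i''$ satisfies $j>m$ and $\mu_i=jp_{ij}$. Therefore
$$\mathsf E_i[X_i''^2]\le\frac2{kL}\sum_{j>m}jp_{ij}z_j^2\le\frac2k\Phi_2(z).$$
Since $X_i''$ is a function of $a_i$, which is uniform on $k$ values, we also have $X_i''^2\le2\Phi_2(z)$. By Cauchy–Schwarz, $|X_i|\le\sqrt{3\Phi(z)}$. Together with (3), these bounds give
$$\mathsf E_i[X_i]=0,\qquad\mathsf E_i[X_i^2]\le4\mathsf E_i[\Delta_i],\qquad|X_i|\le4 .$$
So the $X_i$ are martingale differences, and Lemma 2 gives unbiasedness and the variance bound.

For the tail bound, fix a sign and let $U_i=(\pm X_i-\Delta_i)/16\le1$. Then
$$\mathsf E_i[U_i^2]\le\frac{2\mathsf E_i[X_i^2]+2\mathsf E_i[\Delta_i^2]}{256}\le\frac{\mathsf E_i[\Delta_i]}{16}=-\mathsf E_i[U_i].$$
Since $e^y\le1+y+y^2$ for $y\le1$, we get $\mathsf E_i[e^{U_i}]\le1$. Hence $\mathsf E[\exp(\pm\sum_iX_i/16)]\le e^{5/16}$. The tail bound follows from Markov's inequality, as $2e^{5/16}<3$.

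Finally, take $m=1$, $L=1+\ln k$ and $t=\varepsilon W/(16\ln(3/\delta))$, and apply Lemma 1. ∎

**Remark**. Both $r$ and $\tilde r$ are constant between consecutive data values. Replacing $\delta$ by $\delta/(n+1)$ therefore makes all queries correct simultaneously.

### 3.3 Use in Distributed Training

In this subsection $\delta$ is a small constant.

**Variance gain**. Let $g_i$ be the gradients and $\sigma^2=\sum_ig_i^2/n$. The variance gain of a split is $V=(G_L^2/n_L+G_R^2/n_R)/n$, where $G_L,G_R$ and $n_L,n_R$ are the gradient sums and sizes of its two sides. Synchronize $n$, $\sum_ig_i$ and $\sigma$. Run the protocol once with $w_i=g_i$ and $t=\Theta(\varepsilon n\sigma)$, and once with $w_i=1$ and $t=\Theta(\varepsilon n)$. Since $\sum_i|g_i|\le n\sigma$, the cost is $O(1/\varepsilon+k\log^2k/(\varepsilon^2n))$ for any gradients.

With probability $1-2\delta$, the two errors are at most $\varepsilon n\sigma$ and $\varepsilon n$. If $n_L,n_R\ge\beta n$ and $\varepsilon\le\beta/2$, then $G_L^2/n_L\le n\sigma^2$ gives
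$$\left|\frac{\tilde G_L^2}{\tilde n_L}-\frac{G_L^2}{n_L}\right|\le\frac{|\tilde G_L^2-G_L^2|}{\tilde n_L}+\frac{G_L^2}{n_L}\cdot\frac{|\tilde n_L-n_L|}{\tilde n_L}\le\frac{8\varepsilon n\sigma^2}\beta.$$
The other side of the split is symmetric, so $V$ is estimated within $16\varepsilon\sigma^2/\beta$.

**Individual communication cost**. Nodes with small indices send more items. With at least $k$ features, we can shift the node numbering cyclically from one feature to the next. Each node then sends an $O(1/k)$ fraction of the expected total.

**Tree shape all-reduce model**. Number the nodes of a balanced binary tree so that the root is node 1, and forward all messages unchanged. The items of node 1 do not move, and the others travel at most $\log_2k$ edges. By Lemma 1, the reduce phase costs $O(k\log^3k/(\varepsilon^2n_{\rm eff}))$, compared with $O(\sqrt{k\log k}/\varepsilon)$ for arbitrary partitions in [3].

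**Equal-size shuffles**. Suppose the data is randomly permuted and cut into $k$ equal blocks. Let $\eta=\min(1,\sqrt{2k\ln(k/\delta)/n})$. The coordinator draws multinomial counts $n_0,n_1,\ldots,n_k$ from $n$ trials, with probability $\eta$ for outcome 0 and $(1-\eta)/k$ for each other outcome. It announces $n_j$ to node $j$ along with $W$. By the Chernoff bound, $n_j\le n/k$ for all $j\ge1$ except with probability $\delta$, in which case we abort.

Node $j$ then picks $n_j$ of its items uniformly at random. Apart from the abort, this is the experiment in which each item is independently left over with probability $\eta$ and otherwise assigned to a uniform node. So Theorem 1 applies, conditionally on the set of picked items.

For the leftover items of each sign we use the bucketizer of [3]. With step size $\tau$ on total weight $w$, it has expected size at most $w/\tau$ and gives unbiased ranks with error at most $\tau$. The errors are independent, so $\tau=\Theta(\varepsilon W/\sqrt k)$ suffices. The extra cost is
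$$O(\eta\sqrt k/\varepsilon)=O\big(k+k\log k/(\varepsilon^2n)\big).$$
Since $n\ge n_{\rm eff}$, the cost bound of Theorem 1 holds for equal-size shuffles up to an additive $O(k)$.

## 4 Optimal Communication Cost

In this section all weights are 1 and $\delta=1/10$.

### 4.1 Probe Model

A protocol is *comparison-based* if data values can only be copied and compared. We allow any number of rounds and messages between any two parties. Each transmission of a data value costs 1, and all other communication is free. The protocol of Section 3 and those of [3, 4] are comparison-based. We prove the lower bound in a stronger model, in which the coordinator also sees numerical values.

**Definition 1.** In a *probe protocol*, the coordinator is given the number of items on each node and then makes adaptive probes at unit cost. A *rank probe* $(j,x)$ returns $r_j(x)$. A *select probe* $(j,s)$ returns the $s$-th smallest value on node $j$.

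A probe protocol can simulate a comparison-based protocol with two probes per transmission. A select probe reveals a value when its owner first sends it. A rank probe determines how that value compares with all values of the receiving node. With these answers, the coordinator can carry out every node's computation.

We first bound what one probe reveals about the distribution of the data. Write $\bar f(I)$ for the mean of a function $f$ over an interval $I$.

**Lemma 4.** *Let $q$ points be drawn independently from an interval $I$, uniformly under $\mathsf P_0$ and with density proportional to $1+f$ under $\mathsf P_f$, where $|f|\le1/2$. A rank or select probe splits $I$ into $I_1,I_2$ at the probed or returned point $x$. Let $q_1,q_2$ count the points in $I_1,I_2$, excluding a selected point. Then the distributions of the answer satisfy*
$$\mathrm{KL}(\mathsf P_0\|\mathsf P_f)\le8\,\mathsf E_0\big[q_1\bar f(I_1)^2+q_2\bar f(I_2)^2+q\bar f(I)^2+f(x)^2\big].$$

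*Proof.* Let $q_3=1$ for a select probe and $q_3=0$ for a rank probe, so that $q_1+q_2+q_3=q$. Put
$$(f_1,f_2,f_3)=(\bar f(I_1),\bar f(I_2),f(x)),\qquad\alpha_s=\frac{f_s-\bar f(I)}{1+\bar f(I)}.$$
The likelihood ratio of the answer is $\prod_s(1+\alpha_s)^{q_s}$.

If we mix the two densities with weights $1-\theta$ and $\theta$, this ratio becomes $\prod_s(1+\theta\alpha_s)^{q_s}$. Its expectation under $\mathsf P_0$ is a polynomial in $\theta$ that equals 1 on $[0,1]$. Its linear coefficient $\mathsf E_0[\sum_sq_s\alpha_s]$ is therefore zero.

We have $\alpha_s\ge-2/3$, and $-\ln(1+\alpha)\le-\alpha+\alpha^2$ on this range. So the divergence is at most $\mathsf E_0[\sum_sq_s\alpha_s^2]$. Finally, $\alpha_s^2\le8(f_s^2+\bar f(I)^2)$. ∎

### 4.2 Tight Bound

**Lemma 5** (Pinsker Inequality [12]). *For any distributions $\mathsf P,\mathsf Q$ and any event $B$, we have $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge2(\mathsf P(B)-\mathsf Q(B))^2$.*

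**Theorem 2.** *There is a constant $C$ with the following property. Let $n\ge3$, $0<\varepsilon\le1/3$, and suppose $N=\min(n,\varepsilon^2n^2)\ge Ck\ln^2n$. Under a random partition, the optimal expected cost of a comparison-based protocol on a worst-case dataset is*
$$\Theta\left(\frac1\varepsilon+\frac{k\log^2(N/k)}{\varepsilon^2n}\right).$$
*The upper bound is attained in one round, and the lower bound holds for all probe protocols.*

*Proof.* Let $u=\varepsilon n$ and $\lambda=\ln(N/k)$. We take $C$ large enough that $\lambda\ge20$. The claimed bound is $\Theta(n/u+nk\lambda^2/u^2)$.

**The upper bound**. Use only the first $J=\min(k,\lceil100kn/u^2\rceil)$ nodes, and give each of their items weight $k/J$. The rank in this weighted subset is an unbiased estimator of $r(v)$. It is exact if $J=k$, and otherwise has variance at most $kn/J\le u^2/100$.

Conditioned on the subset, its items are independently and uniformly assigned to the $J$ nodes. Run the protocol of Section 3 on these nodes with
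$$t=u/20,\qquad L=1+\lambda,\qquad m=\max(1,\lfloor Lk^2/t^2\rfloor).$$
Every item has $\mu_i=Lk^2/t^2$. Also $m\ge\max(1,200k^2/u^2)$ and $J\le1+100kN/u^2$. Hence $J/m\le1+N/(2k)\le N/k$, and the parameters are admissible.

By Theorem 1, the total variance is at most $u^2/100+u^2/20$. Chebyshev's inequality then gives failure probability below $1/10$. The subset has expected size $nJ/k$, so Lemma 1 bounds the cost by $n/t+nkL^2/t^2$.

**The first term of the lower bound**. Let $b=\lfloor2u\rfloor+1\le3u$, and form $\lfloor n/b\rfloor=\Omega(1/\varepsilon)$ blocks of $b$ items. An independent fair bit places block $\ell$ at fixed positions in either $(\ell,\ell+1/3)$ or $(\ell+2/3,\ell+1)$. Any remaining items lie above all the blocks.

Given the partition, each probe depends on the bit of at most one block. If block $\ell$ is not probed, flipping its bit preserves the transcript but changes $r(\ell+1/2)$ by $b>2u$. The answer is then wrong for at least one value of the bit. So each block is probed with probability at least $4/5$, and the cost is $\Omega(1/\varepsilon)$.

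**The second term of the lower bound**. We may assume $u\le k\lambda^2$, since otherwise the first term dominates. Set
$$R=N/4,\qquad R_0=24ke^{\lambda/2},\qquad\Lambda=\ln(R/R_0),\qquad\kappa=12u/\Lambda.$$
Then $\Lambda=\lambda/2-\ln96\ge\lambda/4$ and $R_0\ge24k\ln n$. Define
$$\psi(x)=\begin{cases}-\kappa/x&R_0\le|x|\le R\\0&\text{otherwise.}\end{cases}$$
Since $u\le k\lambda^2\le ke^{\lambda/2}$, we have $|\psi|\le1/2$.

Under $\mathsf P_0$, draw the $n$ values independently and uniformly from $[0,n]$. Under $\mathsf P_y$, for $y\in[n/4,3n/4]$, draw them from the density $(1+f_y)/n$, where $f_y(x)=\psi(x-y)$. In both cases, partition them at random. We show that a correct protocol distinguishes $\mathsf P_0$ from every $\mathsf P_y$, while each probe contributes little for a typical $y$.

Suppose a probe protocol has expected cost at most $M_0$ on every dataset. Stop it after $M=\lceil100M_0\rceil$ probes. By the first lower bound, $M=O(M_0)$.

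The number of values in $[y-R,y)$ has mean $R$ under $\mathsf P_0$ and mean $R+12u$ under $\mathsf P_y$. In both cases its variance is at most $3R/2\le3u^2/8$, so it is within $3u$ of its mean except with probability $1/24$. The full protocol's estimate $\tilde r(y)-\tilde r(y-R)$ is within $2u$ of this number except with probability $1/5$.

Let $B$ be the event that the protocol is stopped early or this estimate exceeds $R+6u$. Then
$$\mathsf P_0(B)\le\frac15+\frac1{24}+\frac1{100},\qquad\mathsf P_y(B)\ge1-\frac15-\frac1{24}.$$
Let $K(y)$ be the divergence $\mathrm{KL}(\mathsf P_0\|\mathsf P_y)$ between the stopped transcripts, including the coins and node sizes. The two probabilities differ by more than $1/2$, so Lemma 5 gives
$$K(y)\ge1/2\quad\text{for every }y\in[n/4,3n/4].\tag{4}$$

Next, we bound the average of $K(y)$. The coins and node sizes have the same distribution under $\mathsf P_0$ and $\mathsf P_y$. At any time, the earlier probes of a node cut $[0,n]$ into intervals with known numbers of unrevealed values. Given the transcript, these values are independent, with the original density restricted to their intervals. Each new probe either has a known answer or splits one such interval. By the chain rule, $K(y)$ is therefore at most the sum of the bounds of Lemma 4 over at most $M$ probes.

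All expectations in this sum are under $\mathsf P_0$, which does not depend on $y$. We can thus integrate over $y$ with the intervals and counts held fixed. We have $\|\psi\|_2^2\le2\kappa^2/R_0$. More importantly, the Fourier transform of $\psi$ has a bound independent of $R/R_0$:
$$|\hat\psi(\omega)|=2\kappa\left|\int_{R_0}^R\frac{\sin\omega x}x\,dx\right|\le4\kappa,$$
because $0\le\int_0^s(\sin x)/x\,dx\le2$ for all $s\ge0$.

As a function of $y$, the mean $\bar f_y(I)$ is, up to sign, the convolution of $\psi$ with the uniform density on $I$. Its squared $L^2$ norm is at most $16\kappa^2/|I|$ by Plancherel's identity, and at most $\|\psi\|_2^2$ by Jensen's inequality. Hence, for every $I$ and $x$,
$$\int\bar f_y(I)^2\,dy\le\frac{16\kappa^2}{\max(|I|,R_0)},\qquad\int f_y(x)^2\,dy\le\frac{2\kappa^2}{R_0}.$$
Let $\rho$ be the supremum, over all nodes $j$ and intervals $I$, of the number of values of node $j$ in $I$ divided by $\max(|I|,R_0)$. Lemma 4 now gives
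$$\frac2n\int_{n/4}^{3n/4}K(y)\,dy\le\frac{16M\kappa^2}n\left(48\,\mathsf E_0[\rho]+\frac2{R_0}\right).\tag{5}$$

It remains to bound $\mathsf E_0[\rho]$. Cover $[0,n]$ by consecutive cells of length $R_0$. There are at most $n$ pairs of a node and a cell. By the Chernoff bound, each pair has more than $2R_0/k$ values with probability at most $e^{-R_0/(3k)}\le n^{-8}$. An interval $I$ meets at most $3\max(|I|,R_0)/R_0$ cells, so $\rho\le6/k$ except with probability $n^{-7}$. Since always $\rho\le n/k$, we get $\mathsf E_0[\rho]\le7/k$.

Combining (4) and (5) gives $1/2\le O(M\kappa^2/(nk))$. Since $\kappa\le48u/\lambda$,
$$M_0=\Omega\left(\frac{nk\lambda^2}{u^2}\right)=\Omega\left(\frac{k\log^2(N/k)}{\varepsilon^2n}\right).\qquad∎$$

**Remark**. Suppose in addition that $N\ge k^{1+\gamma}$ for a fixed $\gamma>0$. Then Theorems 1 and 2 show that the cost $O(1/\varepsilon)$ is attainable if and only if $n/k=\Omega(\log^2k/\varepsilon)$. Theorem 2 counts transmitted values or probes at constant failure probability. It does not determine the bit complexity of unrestricted protocols, and we do not claim that the dependence on $\delta$ in Theorem 1 is optimal.
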